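# A short convergence proof for stochastic filter methods in generally constrained global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** A short, self-contained proof is given of the convergence theorem of Price, Reale and Robertson for their stochastic filter template. The hypotheses are theirs: the objective and constraint violation are lower semi-continuous on a finite box, every relaxed feasible region has positive measure, the pruning marks accumulate at zero, and infinitely many samples are drawn at random from the whole box. From each filter we select a point minimizing the larger of the constraint violation and the optimality gap. Almost surely, all cluster points of these selections are essential global solution points. The proof needs no relaxed optimal values, stability theorem or diagonal construction, and it allows the essential global solution value to be infinite.

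**Keywords** Filter · Random search · Improvement function · Almost sure convergence · Constrained global optimization

## 1 Introduction

Consider the problem

$$\min_{x\in\Omega} f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1}$$

in which $\Omega\subset\mathbb R^n$ is a compact box with non-empty interior, and $f:\Omega\to\mathbb R$ and $g:\Omega\to\mathbb R^q$ are black-box functions. An equation can be written as two inequalities, so the feasible region may have measure zero. Random sampling may then never produce a feasible point, and a solution has to be approached through infeasible ones.

Filters, introduced by Fletcher and Leyffer [1], handle infeasible points by storing those which are not beaten in both objective value and constraint violation. They have been combined with simulated annealing [2] and with fish swarm methods [8]. Price, Reale and Robertson [7] gave a template for stochastic filter methods in which the filter may be pruned. Their main result [7, Theorem 8] says that, under lower semi-continuity and conditions on sampling and pruning, a point can be chosen from each filter so that almost surely every cluster point solves (1) in an essential sense.

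Their proof, the only one known to us, goes through a family of relaxed problems. It first shows that the essential minima of these problems converge as the relaxation vanishes [7, Eq. (6)]. A two-parameter stability theorem for near-minimizers of the relaxed problems is then proved by contradiction [7, Theorem 7]. Finally, filter points are found for each pair of parameters, and are assembled into one sequence as both parameters tend to zero.

Here these three stages are replaced by the use of a single function, the larger of the constraint violation and the optimality gap. Its sublevel sets at positive levels have positive measure directly from the definition of a solution, so random sampling finds them. When the level is a small pruning mark, the filter never loses such a set once it has been found. Minimizing the function over each filter therefore gives the required sequence.

The function itself is not new. It is the improvement function associated with Huard's method of centres [3], taken at the optimal level. Improvement functions are used in non-smooth convex optimization in [9], and alongside a filter in [5]. An additive analogue appears in the constrained DIRECT method [4]. Laumanns [6] analyses archives of non-dominated points in finite search spaces with a different function which, like ours, the algorithm never evaluates. Of our two lemmas, the first is the classical sampling argument of random search, as in Solis and Wets [10], and the second is in substance the retention argument of [7]. Both are proved below. Our contribution is to show that, with the improvement function, these lemmas and lower semi-continuity suffice.

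Section 2 defines solutions and the improvement function. The template is recalled and the theorem proved in Sect. 3. Section 4 records a finite time bound, and Sect. 5 concludes.

## 2 Theoretical development

As in [7], infeasibility is measured by $\theta(x)=G(\|[g(x)]_+\|)$. Here $[\,\cdot\,]_+$ is the componentwise positive part, and $G$ is continuous and strictly increasing with $G(0)=0$. Thus $\theta\ge0$, with equality exactly at feasible points. For $\eta\ge0$ put

$$\Phi(\eta)=\{x\in\Omega:\theta(x)\le\eta\}.$$

Lebesgue measure is written $m_L$. We take $f$ and $\theta$ to be Lebesgue measurable, and $f$ to be bounded below on $\Phi(\eta)$ for some $\eta>0$. The latter also follows from Assumption 3 below.

**Definition 1** (*Essential global solution* [7]) Call $t\in\mathbb R$ admissible if

$$m_L\big(\{x\in\Phi(\eta):f(x)<t\}\big)>0\qquad\text{for all }\eta>0. \tag{2}$$

The essential global solution value $f^*$ is the infimum of the admissible numbers, or $+\infty$ if there are none. The set of essential global solution points is

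$$S^*=\{x\in\Phi(0):f(x)\le f^*\}.$$

The lower bound on $f$ gives $f^*>-\infty$. If $f^*$ is finite, then $m_L(\Phi(\eta))>0$ for all $\eta>0$. The converse fails, as the next example shows, and we shall assume only this weaker condition.

*Example 1* Let $\Omega=[0,1]$ and $\theta(x)=x$, with $f(0)=0$ and $f(x)=1/x$ for $x>0$. Both functions are lower semi-continuous, and $\Phi(\eta)$ has positive measure for each $\eta>0$. No number is admissible, so $f^*=\infty$ and $S^*=\{0\}$.

**Definition 2** (*Improvement function*) For $x\in\Omega$ let

$$\psi(x)=\max\{\theta(x),\,f(x)-f^*\},$$

which is read as $\psi=\theta$ when $f^*=\infty$. The sublevel sets of $\psi$ are

$$T_\mu=\{x\in\Omega:\psi(x)\le\mu\}=\{x\in\Phi(\mu):f(x)\le f^*+\mu\}. \tag{3}$$

## 3 Filters and convergence

The template of [7] carries a threshold $\Theta>0$, above which objective values are disregarded. A point $x$ *dominates* a point $y$ if

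(i) $f(x)\le f(y)$ and $\theta(x)\le\theta(y)$, with at least one inequality strict; or

(ii) $\theta(y)>\Theta$ and $\theta(x)<\theta(y)$.

The template also has a fixed set $\mathcal M\subseteq[0,\infty)$ of *marks*, with $0\in\mathcal M$. *Pruning* a finite set $F$ keeps a minimizer of $f$ over $F\cap\Phi(\mu)$ for each mark $\mu\le\Theta$ at which this intersection is non-empty. It also keeps an infeasible point of least $\theta$ value, if $F$ has any infeasible points. Ties may be kept or broken in any way, and all other points are discarded.

**Algorithm 1** *The filter template of [7], without stopping conditions.*

1. Pick $x^{(0)}\in\Omega$ and $0<\Theta\le\Theta_{\max}$. Put $F_0=\{x^{(0)}\}$ and $k=0$.
2. Increase $k$ by one and pick an iterate $x^{(k)}\in\Omega$.
3. If a point of $F_{k-1}$ dominates $x^{(k)}$, put $F_k=F_{k-1}$ and return to step 2.
4. Let $F_{\rm temp}$ consist of the undominated points of $F_{k-1}\cup\{x^{(k)}\}$. If $x^{(k)}$ dominates a point of $F_{k-1}$, put $F_k=F_{\rm temp}$ and return to step 2.
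5. Either put $F_k=F_{\rm temp}$, or obtain $F_k$ by pruning $F_{\rm temp}$, possibly lowering $\Theta$. Return to step 2.

The template requires $\Theta$ to stay above some $\Theta_{\min}>0$, which may depend on the run. Each filter $F_k$ is finite. It is also non-empty, since a point with lexicographically least $(\theta,f)$ is undominated and pruning always keeps some point.

### 3.1 Convergence

We call $x^{(k)}$ a *global draw* if the method decides, before generating it, to sample from all of $\Omega$. Conditional on everything up to and including that decision, $x^{(k)}$ is then uniform on $\Omega$. Any fixed distribution which gives positive probability to every set of positive measure would serve equally well. The other iterates are unrestricted. The hypotheses below are those of [7, Assumption 3].

**Assumption 3**

(a) The restriction of $f$ to $\Phi(\Theta_{\max})$ is lower semi-continuous.

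(b) The function $\theta$ is lower semi-continuous on $\Omega$.

(c) There are arbitrarily small positive marks.

(d) Almost surely, infinitely many iterates are global draws.

The first lemma concerns only the sampling, and the second only the filter.

**Lemma 4** *Under Assumption 3(d), any given set $T\subseteq\Omega$ of positive measure almost surely contains an iterate.*

*Proof* Let $p>0$ be the probability that a global draw lands in $T$. Let $A_r$ be the event that at least $r$ global draws are made and the first $r$ all miss $T$. Conditioning on the history just before the $r$th global draw gives $\mathbb P(A_r)\le(1-p)\,\mathbb P(A_{r-1})$, and so

$$\mathbb P(A_r)\le(1-p)^r. \tag{4}$$

A run with infinitely many global draws and no iterate in $T$ belongs to every $A_r$. Such runs therefore have probability zero. □

**Lemma 5** *Let $\mu\le\Theta_{\min}$ be a mark. If $x^{(i)}\in\Phi(\mu)$, then for every $k\ge i$ the filter $F_k$ contains a point of $\Phi(\mu)$ at which $f\le f(x^{(i)})$.*

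*Proof* The case $k=i=0$ is trivial. By induction it is enough to show that, if $C=F_{k-1}\cup\{x^{(k)}\}$ meets $\Phi(\mu)$, then $F_k$ contains a minimizer of $f$ over $C\cap\Phi(\mu)$.

Among these minimizers choose $y$ with least $\theta$ value. Rule (ii) cannot be used against $y$, because $\theta(y)\le\Theta$. A point of $C$ dominating $y$ by rule (i) would lie in $\Phi(\mu)$ and contradict the choice of $y$. So $y$ survives steps 3 and 4. Since $\mu$ is a mark and $\mu\le\Theta$, pruning then keeps $y$ or another minimizer. □

### 3.2 Convergence to an essential global solution

The following is [7, Theorem 8], with the sequence of filter points made explicit.

**Theorem 6** *Suppose that Assumption 3 holds and that $m_L(\Phi(\eta))>0$ for all $\eta>0$. For each $k$ let $z_k$ minimize $\psi$ over $F_k$. Then, almost surely, $\psi(z_k)\to0$ and every cluster point of $\{z_k\}$ lies in $S^*$.*

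*Proof* For $\mu>0$ the set $T_\mu$ has positive measure. If $f^*$ is finite, this is (2) with $\eta=\mu$ and an admissible $t<f^*+\mu$. If $f^*=\infty$, then $T_\mu=\Phi(\mu)$.

Fix a sequence of positive marks tending to zero. By Lemma 4, almost surely $T_\mu$ contains an iterate for each of these countably many marks $\mu$. Consider such a run, and any $\mu\le\Theta_{\min}$ in the sequence. By Lemma 5 and (3), all filters from some point on meet $T_\mu$. Hence $0\le\psi(z_k)\le\mu$ for all large $k$. As $\mu$ can be arbitrarily small, $\psi(z_k)\to0$.

Now let $z^*$ be a cluster point of $\{z_k\}$. We have

$$\theta(z_k)\le\psi(z_k)\qquad\text{and}\qquad f(z_k)\le f^*+\psi(z_k).$$

The first inequality and Assumption 3(b) give $\theta(z^*)=0$, and show that $z_k\in\Phi(\Theta_{\max})$ for large $k$. The second inequality and Assumption 3(a) then give $f(z^*)\le f^*$. Thus $z^*\in S^*$. □

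Because $\Omega$ is compact, it follows that $S^*$ is non-empty and that the distance from $z_k$ to $S^*$ almost surely tends to zero. Like the sequence constructed in [7], $\{z_k\}$ is defined using information which the algorithm does not have, here the value $f^*$. The theorem says that the filters contain such a sequence, not that the algorithm can identify it.

## 4 A finite time bound

The same argument gives a bound for a single mark, without parts (c) and (d) of Assumption 3.

**Corollary 7** *Let $\mu>0$ be a mark with $\mu\le\Theta_{\min}$ on every run, let $p_\mu$ be the probability that a global draw lands in $T_\mu$, and let $z_k$ minimize $\psi$ over $F_k$. With probability at least $1-(1-p_\mu)^r$, the inequalities*

$$\theta(z_k)\le\mu\qquad\text{and}\qquad f(z_k)\le f^*+\mu$$

*hold at every iteration $k$ by which $r$ global draws have been made.*

*Proof* If they fail at such an iteration, then $F_k$ misses $T_\mu$. By Lemma 5, so do the first $r$ global draws. Now apply (4). □

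This is relevant to implementations with only finitely many marks near zero, such as the mark set in [7, Eq. (9)]. Assumption 3(c) fails for those, so Theorem 6 does not apply, but Corollary 7 still does.

## 5 Conclusion

The convergence theorem for the filter template of [7] has been proved, under its original hypotheses, from one family of sets: the sublevel sets of the improvement function. Global draws reach these sets, the filter retains a point in them at every small mark, and lower semi-continuity passes the defining inequalities to the limit. The argument treats finite and infinite solution values together, and applies to any method which conforms to the template and satisfies the hypotheses of Theorem 6.
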